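# Count or Store: Memory–Sample Trade-offs for Frequent Itemsets of Bounded Size, Tight up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random sampling is a standard way to decide which itemsets of a collection $C$ are frequent. If frequencies in a gap of width $\gamma$ below the support threshold may be classified either way, then $O(\log|C|/\gamma^2)$ transactions suffice, provided that there is room for one counter per itemset or for the sample itself. We determine how many transactions are needed when the memory has $S$ bits and each sampled transaction is seen once. Fix the support threshold and a bound $k$ on the size of the itemsets, let $\gamma$ be below a suitable constant, and let $S$ be at least logarithmic. For every collection $C$ the answer is $B/\gamma^2$, up to polylogarithmic factors. Here $B$ is the least number of groups into which $C$ can be split so that each group has at most $S$ itemsets or involves at most $\gamma^2S$ items. For all $k$-itemsets over $n$ items this is
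$$\frac1{\gamma^2}\Big(1+\frac{n^k}{S+(\gamma^2S)^k}\Big),$$
and the lower bound holds even for deciding whether some itemset is frequent. The same formula, with the bias in place of $\gamma$, gives the trade-off for detecting a noisy $k$-sparse parity, for fixed $k$ and every bias. The lower bounds are unconditional.

## 1 Introduction

The expensive step in discovering association rules is to find the frequent itemsets, those contained in at least a fraction $\sigma$ of the transactions of a database [1]. Sampling makes the cost of this step independent of the size of the database [16]. One fixes a lowered threshold $\sigma'=\sigma-\gamma$ and accepts either answer for frequencies between $\sigma'$ and $\sigma$. A sample of size $O(\log|C|/\gamma^2)$ then classifies a collection $C$ of candidates correctly with high probability. The factor $\log|C|$ can be replaced by a VC-dimension [12].

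Domingo, Gavaldà and Watanabe [4] proposed to draw the transactions on-line and to classify each itemset as soon as its frequency allows. They asked how such methods are best combined with algorithms like Apriori. One difficulty is memory. Their algorithms keep a counter for each candidate, while a batch algorithm keeps the sample. Apriori can generate so many candidates, over so many items, that neither fits.

There are two obvious remedies. With $S$ bits we can *count* about $S$ itemsets at a time. Or we can *store* the part of the sample that concerns about $\gamma^2S$ items, and then classify every candidate made of those items. In both cases we repeat with fresh transactions until $C$ is exhausted.

A numerical example shows how different the two can be. Let $C$ consist of all triples of $10^5$ items, let $\gamma=0.5\%$, and ignore logarithmic factors, so that one round takes $40000$ transactions. With $10^6$ bits, a round of counting handles $10^6$ triples, and a round of storing handles only the $2300$ triples of $25$ items. With $10^9$ bits, counting handles $10^9$ triples and storing handles more than $10^{12}$.

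Many other uses of the memory can be imagined. An algorithm could hash items together, compress the sample lossily, or gather weak evidence about very many itemsets and gradually narrow its attention. In this paper we show that none of this helps by more than a polylogarithmic factor. For a fixed support threshold and itemsets of bounded size, the best combination of counting and storing is optimal for every collection, every sufficiently small gap, and every amount of memory that is at least logarithmic (Theorem 2.3). If the candidates all have the same size, this remains true when we only ask whether one of them is frequent.

The lower bound does not depend on contrived data. A version of it holds on every database whose entries carry independent noise, in terms of the itemsets that are close to the threshold in that database. We also give a limited-memory version of the on-line method of [4]. It matches this bound on noisy databases in which all the candidates are sufficiently close to the threshold but outside the gap.

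Counting and storing are both well known. Apriori counts in several passes when its candidates do not fit in memory [1], and vertical algorithms store columns [17]. Campagna and Pagh [2] single out the two approaches and prove space bounds for streams in arbitrary order. Liberty, Mitzenmacher, Thaler and Ullman [8] and Price [10] bound the size of a sketch that answers all $k$-itemset queries. These results concern one summary of a given input. They do not limit an algorithm that may draw more transactions, write out answers and reuse its memory.

The closest work is in learning theory. Building on Shamir [14] and on Steinhardt and Duchi [15], Dagan and Shamir [3] studied the identification of a planted correlation of strength $\theta$ among a family $C$ of parities. They proved that the product of memory and sample size is $\tilde\Omega(|C|/\theta^2)$, with a version for several passes, provided that $\theta$ is polynomially small in the dimension. Some such condition is necessary, since storing violates the product bound for larger $\theta$. The methods of Raz [11], Kol, Raz and Tal [7] and Garg, Raz and Tal [6] apply to strong correlations, and Garg, Kothari, Liu and Raz [5] extended them to noise, with memory bounds that grow like $1/\theta$. Their sample bounds have unspecified constants in the exponent, so they do not locate the polynomial trade-off for fixed $k$. Theorem 4.1 below gives the one-pass trade-off for all $\theta$ and all families of parities of bounded size. To our knowledge it is new even for the family of all pairs.

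The proof cannot treat the successive memory states as messages on a blackboard, because $\tilde O(n/\gamma^2)$ bits on a blackboard solve the problem. It has to use the fact that the algorithm forgets. For each itemset we follow the likelihood ratio carried by the memory across each dyadic interval of time, and we clip this ratio just above $1$. Stopping a computation when some hypothesis becomes too likely is an idea of Raz [11]. Clipping at every time scale, with so low a ceiling, lets us bound the ratio by a martingale that is linear in the parities. It follows that the itemsets clipped in a short interval could have been counted or stored in that time.

The paper is organized as follows. Section 2 describes the model and states the main theorem. Section 3 gives the algorithm. Sections 4 and 5 prove the lower bound for parities, and Section 6 transfers it to databases. Section 7 treats adaptation to the real frequencies, and Section 8 lists what remains open.

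## 2 Preliminaries

The items are $[n]=\{1,\dots,n\}$, with $n\ge2$. Transactions and itemsets are subsets of $[n]$. A *database* $\mathcal T$ is a probability distribution on transactions. A finite table corresponds to the uniform distribution on its rows, and we check in Section 6 that tables of polynomial size suffice for the main lower bound. The frequency $\mathrm{fr}(X,\mathcal T)$ is the probability that a transaction contains $X$.

Throughout, $k$ is fixed and $C$ is a nonempty collection of nonempty itemsets of size at most $k$. Thus $|C|\le n^k$. We are given $0<\sigma'<\sigma<1$, and $\gamma=\sigma-\sigma'$. Following [4], an algorithm is *$\delta$-correct* if on every database, with probability at least $1-\delta$, it halts having declared each $X\in C$ exactly once, and:

(C1) every $X\in C$ with $\mathrm{fr}(X,\mathcal T)\ge\sigma$ is declared frequent;

(C2) every $X\in C$ with $\mathrm{fr}(X,\mathcal T)<\sigma'$ is declared non-frequent.

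An *$S$-bit algorithm* has at most $2^S$ states. At each step it receives a new, independent transaction. From the step number, its state, this transaction and its random bits, it decides what to declare and which state to enter, possibly a halting state. Declarations are write-only, and a transaction cannot be read again. Every run reads at least one transaction. The algorithm may depend arbitrarily on $C$ and the other parameters. Computation within a step is free, and so is a read-only random string.

Logarithms written $\log$ are to base $2$. Constants depend only on $k$ unless we say otherwise, and the letter $c$ may denote different constants in different statements.

**Definition 2.1.** Let $s\ge1$ and $j\ge0$ be real. A collection of itemsets is an *$(s,j)$-batch* if it has at most $s$ members, or if the union of its members has at most $j$ items. For $g>0$, let $B(C,S,g)$ be the least number of $(S,g^2S)$-batches whose union is $C$.

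Subcollections of batches are batches, so the union may be taken to be disjoint. The next lemma shows that the exact values of $s$ and $j$ matter little.

**Lemma 2.2.** For $\lambda\ge1$, every $(\lambda s,\lambda j)$-batch in $C$ is a union of at most $(3k\lambda)^k$ $(s,j)$-batches.

**Proof.** A collection of at most $\lambda s$ itemsets splits into at most $3\lambda$ groups of at most $\lfloor s\rfloor$ members. Now suppose that the batch involves at most $\lambda j$ items. If $j\ge k$, split these items into at most $3k\lambda$ groups of at most $\lfloor j/k\rfloor$ items. Each itemset lies in the union of some $k$ groups, and such a union has at most $j$ items. If $j<k$, the batch has at most $(k\lambda)^k$ members, and each is a batch by itself. □

We can now state the main result.

**Theorem 2.3.** Fix $k\ge1$ and $\sigma\in(0,1)$. There are constants $c,\gamma_0>0$, depending only on $k$ and $\sigma$, with the following property. Let $\gamma\le\gamma_0$, $L=\log(2n/\gamma)$ and $S\ge cL$. Let $C$ be any collection as above, and put $B=B(C,S,\gamma)$.

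(a) Some $\frac14$-correct $S$-bit algorithm reads at most $L^cB/\gamma^2$ transactions on every database.

(b) Every $\frac14$-correct $S$-bit algorithm reads at least $L^{-c}B/\gamma^2$ transactions in expectation on some database with independent items.

If all members of $C$ have the same size, (b) also holds for algorithms that only have to answer "yes" when some member has frequency at least $\sigma$, and "no" when all have frequency below $\sigma'$, each with probability at least $3/4$.

We use two standard inequalities. For $z\in\{\pm1\}^n$, write $\chi_X(z)=\prod_{i\in X}z_i$.

**Theorem 2.4. (Hoeffding–Azuma)** If $D$ is a sum of $w$ martingale differences, each confined to an interval of length $\ell$ given the past, then $\Pr\{D\ge x\}\le\exp(-2x^2/(w\ell^2))$ for $x\ge0$.

**Theorem 2.5. (Hypercontractivity [9, Theorem 9.21])** If $f=\sum_{|Y|\le r}a_Y\chi_Y$ and $p\ge2$, then $\|f\|_p\le(p-1)^{r/2}(\sum_Ya_Y^2)^{1/2}$ under the uniform distribution.

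## 3 The Count-or-Store Algorithm

Figure 1 shows the algorithm, which we call CSAR, for *Count or Store for Association Rules*. Put
$$m=\Big\lceil\frac{2\ln(|C|/\delta)}{\gamma^2}\Big\rceil,\qquad s=\frac{S}{2\lceil\log(m+1)\rceil},\qquad j=\frac S{2m}.$$
A smallest partition of $C$ into $(s,j)$-batches is fixed in advance and is part of the program. We make no claim about the time needed to find it.

```
Algorithm CSAR (C, σ, σ', δ, S)
1  for each batch F of the partition do
2     if |F| ≤ s then
3        draw m transactions, keeping one counter for each X in F;
4     else
5        draw m transactions, storing one bit per transaction
         for each of the at most j items used by F;
6     for all X in F do
7        if X occurs in at least (σ' + γ/2)m of these transactions
8           then declare X frequent else declare X non-frequent;
9  end
```

Figure 1: Pseudo-code of algorithm CSAR.

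**Theorem 3.1.** Let $0<\delta\le1/2$ and $L_\delta=\log(2n/(\gamma\delta))$. There is a constant $c$ such that, if $S\ge cL_\delta$, then CSAR is a $\delta$-correct $S$-bit algorithm and reads at most $L_\delta^c\,B(C,S,\gamma)/\gamma^2$ transactions.

**Proof.** By Theorem 2.4, a given itemset violates (C1) or (C2) with probability at most $\exp(-\gamma^2m/2)\le\delta/|C|$. The union bound gives correctness.

The counters or the stored bits occupy at most $S/2$ bits. Everything else takes $O(L_\delta)$ bits. For large $c$ this fits in the other half, and $s\ge1$.

Finally, $m=O(L_\delta/\gamma^2)$. Hence $S\le\lambda s$ and $\gamma^2S\le\lambda j$ for some $\lambda=O(L_\delta)$. By Lemma 2.2 the partition has $O(L_\delta^k)B(C,S,\gamma)$ batches, and each costs $m$ transactions. □

This proves Theorem 2.3(a).

## 4 The Lower Bound: Clipped Likelihood Ratios

We first study a testing problem. Fix $\theta\in(0,1]$ and a sign $s_X\in\{\pm1\}$ for each $X\in C$. A *tester* is an $S$-bit algorithm that reads $T$ independent points $Z_1,\dots,Z_T\in\{\pm1\}^n$ and then accepts or rejects according to its state. Under $\Pr_0$ the points are uniform. Under $\Pr_X$ they have density $1+\theta s_X\chi_X$ with respect to the uniform distribution.

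**Theorem 4.1.** There is a constant $c$ such that the following holds for all $C$, all signs, all $\theta\in(0,1]$ and all $S\ge1$. If a tester has $\Pr_0\{\text{accept}\}\le1/3$ and $\Pr_X\{\text{accept}\}\ge2/3$ for every $X\in C$, then
$$T\ \ge\ \frac{B(C,S,\theta)}{\theta^2\log^c(2n/\theta)}.$$

The proof takes this section and the next. Until its last step, the tester is deterministic and $T=2^h$. Let $M_0,M_1,\dots,M_T$ be its states, with $M_0$ fixed, and put
$$\tau=\frac1{h+2}.$$
A *dyadic interval* is a set of steps $I=(a,b]\subseteq(0,T]$ whose length is a power of two and divides $a$. If $|I|>1$, we write $I'$ and $I''$ for its first and second halves. The lengths of all dyadic intervals add up to $(h+1)T$.

Fix $X\in C$. For an interval $I=(a,b]$, let $N_I(u,v)$ be the probability that uniform inputs take the tester from state $u$ at time $a$ to state $v$ at time $b$. Let $Q_I(u,v)$ be the same probability for inputs distributed as under $\Pr_X$. For dyadic $I$ we define two more matrices recursively:
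$$A_I=\begin{cases}Q_I&\text{if }|I|=1,\\ \bar A_{I'}\bar A_{I''}&\text{otherwise,}\end{cases}\qquad\qquad \bar A_I=\min\{A_I,\ (1+\tau)N_I\}.$$
The minimum, like all inequalities between matrices below, is entrywise. Since $Q_I=Q_{I'}Q_{I''}$, induction gives $0\le\bar A_I\le A_I\le Q_I$.

Under $\Pr_0$, define the random variables
$$\Lambda_I^X=\frac{A_I(M_a,M_b)}{N_I(M_a,M_b)},\qquad\bar\Lambda_I^X=\min\{\Lambda_I^X,1+\tau\}.$$
The definition of $A_I$ says that
$$\Lambda^X_I=\begin{cases}\mathrm E_0[\,1+\theta s_X\chi_X(Z_b)\mid M_a,M_b\,]&\text{if }|I|=1,\\ \mathrm E_0[\,\bar\Lambda^X_{I'}\bar\Lambda^X_{I''}\mid M_a,M_b\,]&\text{otherwise.}\end{cases}\tag{1}$$
In particular $\Lambda_I^X\le9/4$. The itemsets *clipped* in $I$ are
$$F_I=\{X\in C:\Lambda_I^X>1+\tau\}.$$
This collection is determined by $M_a$ and $M_b$.

We start by showing that the tester can detect $X$ only if $X$ is often clipped. The point of the lemma is that clipping is measured under $\Pr_0$, which is the same for all $X$.

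**Lemma 4.2.** For every $X\in C$,
$$\Pr{}_X\{\text{accept}\}\le\tfrac32\Pr{}_0\{\text{accept}\}+4\sum_{I\text{ dyadic}}\Pr{}_0\{X\in F_I\}.$$

**Proof.** Let $\mathbf 1$ be the all-ones vector, and put $d_I=(Q_I-\bar A_I)\mathbf 1$ and $f_I=(A_I-\bar A_I)\mathbf 1$. If $|I|=1$, then $d_I=f_I$. Otherwise
$$Q_I-\bar A_I=(A_I-\bar A_I)+(Q_{I'}-\bar A_{I'})Q_{I''}+\bar A_{I'}(Q_{I''}-\bar A_{I''}).$$
Since $Q_{I''}\mathbf 1=\mathbf 1$, we get $d_I=f_I+d_{I'}+\bar A_{I'}d_{I''}$. Unrolling this recursion gives
$$d_{(0,T]}=\sum_I\Pi_If_I.$$
For $I=(a,b]$, the matrix $\Pi_I$ is a product of at most $h$ matrices $\bar A$, over consecutive intervals that partition $(0,a]$. Therefore $\Pi_I\le(1+\tau)^hN_{(0,a]}\le eN_{(0,a]}$. Taking the entry at the initial state,
$$d_{(0,T]}(M_0)\le e\sum_I\mathrm E_0\big[\Lambda_I^X-\bar\Lambda_I^X\big]\le\frac{5e}4\sum_I\Pr{}_0\{X\in F_I\}.$$

Now write $Q_{(0,T]}=\bar A_{(0,T]}+(Q_{(0,T]}-\bar A_{(0,T]})$, and sum row $M_0$ over the accepting states. The first term contributes at most $(1+\tau)\Pr_0\{\text{accept}\}$. The second contributes at most $d_{(0,T]}(M_0)$. The lemma follows from $\tau\le1/2$ and $5e/4<4$. □

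Next we show that the clipped ratios can be linearized, however long the interval is.

**Lemma 4.3.** For every dyadic $I=(a,b]$ and every $X\in C$ there are coefficients $c_t^X\in[-e,e]$, $t\in I$, such that $c_t^X$ is determined by $M_a,Z_{a+1},\dots,Z_{t-1}$ and
$$\Lambda_I^X-1\le\theta\,\mathrm E_0\Big[\sum_{t\in I}c_t^X\chi_X(Z_t)\ \Big|\ M_a,M_b\Big].$$

**Proof.** We use induction on $|I|$, with the stronger bound $|c_t^X|\le(1+\tau)^{\log|I|}$. If $|I|=1$, take $c^X_b=s_X$.

Otherwise let $r$ be the midpoint of $I$, and let $D'$ and $D''$ be the sums provided for $I'$ and $I''$. Omitting the superscript $X$,
$$\begin{aligned}\bar\Lambda_{I'}\bar\Lambda_{I''}-1&=(\bar\Lambda_{I'}-1)+\bar\Lambda_{I'}(\bar\Lambda_{I''}-1)\\&\le(\Lambda_{I'}-1)+\bar\Lambda_{I'}(\Lambda_{I''}-1)\\&\le\theta\,\mathrm E_0[D'\mid M_a,M_r]+\theta\,\bar\Lambda_{I'}\,\mathrm E_0[D''\mid M_r,M_b].\end{aligned}$$
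The state at time $r$ separates the past from the future. So both conditional expectations are unchanged if we condition on all of $M_a,M_r,M_b$, and the last line equals $\theta\,\mathrm E_0[D'+\bar\Lambda_{I'}D''\mid M_a,M_r,M_b]$. Take expectations given $M_a,M_b$ and use (1). The coefficients in the second half have been multiplied by $\bar\Lambda_{I'}$, which lies in $[0,1+\tau]$ and is known at time $r$. □

## 5 How Many Itemsets Can Be Clipped

We now bound the size of $F_I$. Put
$$\beta=\frac1{600\,T(h+2)^2},\qquad p=\ln\frac{2n^{k+1}T}\beta,\qquad K=e^2p^{(k-1)/2},\qquad\kappa=16K^2(1+2\ln T).$$
With $L_T=\log(2nT)$, the quantities $1/\tau$, $\ln(1/\beta)$ and $p$ are $O(L_T)$, and $\kappa=O(L_T^k)$.

Fix a dyadic interval $I=(a,b]$ of length $w$, and the coefficients given by Lemma 4.3. In the next three lemmas, probabilities refer to $\Pr_0$ conditioned on a fixed value of $M_a$. The inputs in $I$ are still independent and uniform.

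For an item $i$ and a collection $H\subseteq C$ whose members all contain $i$, put
$$\xi_t(i,H)=\sum_{X\in H}c_t^X\chi_{X\setminus\{i\}}(Z_t).$$
The first lemma bounds these sums for all small $H$ at once. The random thinning in its proof is Maurey's empirical method, which Rudelson and Vershynin [13] used for a similar purpose.

**Lemma 5.1.** With probability at least $1-\beta$, for every item $i$ and every such $H$ with $|H|\le w$,
$$\sum_{t\in I}\xi_t(i,H)^2\le\kappa\,w\,|H|.$$

**Proof.** Call a step $t$ *wild* for $(i,H)$ if $|\xi_t(i,H)|>K\sqrt{|H|}$. Given the past, $\xi_t(i,H)$ is a combination of $|H|$ distinct parities of degree at most $k-1$, with coefficients at most $e$ in absolute value. By Theorem 2.5 and Markov's inequality for the $p$-th power, step $t$ is wild with conditional probability at most $e^{-p}$.

If $|H|=r\ge1$, the probability that $(i,H)$ has at least $r$ wild steps is therefore at most $(we^{-p})^r$. Summing over $i$, $r$ and $H$ gives at most
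$$n\sum_{r\ge1}(n^kwe^{-p})^r\le\beta.$$
So we may assume that every pair $(i,H)$ has at most $|H|$ wild steps. Fix an input with this property.

Fix $i$ and a nonempty $H$ with $|H|=r\le w$. Let $W(y)$ be the number of steps with $|\xi_t(i,H)|>y$. We claim that
$$W(y)\le32K^2r^2/y^2\qquad\text{for }y\ge4K\sqrt r.\tag{2}$$
Put $q=16K^2r/y^2\le1$. Form $H'$ by keeping each member of $H$ independently with probability $q$, and consider a step counted by $W(y)$. Over the choice of $H'$, the sum $\xi_t(i,H')$ has mean $q\,\xi_t(i,H)$ and variance at most $e^2qr$. By Chebyshev's inequality, it deviates from its mean by $qy/2$ or more with probability at most $e^2/(4K^2)<1/4$. By Markov's inequality, $|H'|>4qr$ with probability at most $1/4$. Hence, with probability at least $1/2$,
$$|\xi_t(i,H')|>qy/2=K\sqrt{4qr}\ge K\sqrt{|H'|},$$
and the step is wild for $(i,H')$. The expected number of wild steps of $(i,H')$ is thus at least $W(y)/2$. It is also at most $\mathrm E|H'|=qr$. This proves (2).

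Finally, $W(y)\le w$ for all $y$, and $W(y)=0$ for $y\ge er$. Using (2),
$$\sum_{t\in I}\xi_t(i,H)^2=\int_0^\infty2yW(y)\,dy\le16K^2wr+32K^2r^2\ln r\le\kappa wr.\qquad\square$$

Call a collection $G$ *spread* if there is a set $V$ of items such that each member of $G$ has exactly one item in $V$, and each item of $V$ lies in at most $w$ members of $G$. The next lemma is where the two kinds of batches come from.

**Lemma 5.2.** Let $d>0$, and suppose that $F\subseteq C$ has no spread subcollection with $d$ or more members. Then there is a set $J$ of at most $2^kd/w$ items that contains all but at most $2^kd$ members of $F$.

**Proof.** Go through $F$, and assign each itemset to one of its items that has so far received fewer than $w$ itemsets, if there is such an item. Let $G_0$ be the collection of assigned itemsets, and let $J$ be the set of items that received $w$ of them. Then $|J|\le|G_0|/w$, and every unassigned itemset is contained in $J$.

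Choose $V\subseteq[n]$ uniformly at random. Let $G$ consist of those $X\in G_0$ for which $X\cap V$ is exactly the item to which $X$ was assigned. Then $G$ is spread, and $\mathrm E|G|\ge2^{-k}|G_0|$. Hence $|G_0|<2^kd$. □

Let $R$ be the largest number of members of an $(S,\theta^2S)$-batch contained in $C$.

**Lemma 5.3.** For a constant $c$,
$$\mathrm E_0|F_I|\le\frac{12\beta w}\tau|C|+L_T^c\,\theta^2w\,R.$$

**Proof.** With $M_a$ fixed, $F_I$ is a function $F(v)$ of $v=M_b$. For a nonempty $G\subseteq C$, put
$$D_G=\sum_{t\in I}\sum_{X\in G}c_t^X\chi_X(Z_t),\qquad x_G=\frac{\tau|G|}{2\theta}.$$
If $G\subseteq F(v)$, Lemma 4.3 gives $\mathrm E[D_G\mid M_b=v]\ge2x_G$. Since $D_G\le ew|G|$ always, it follows that
$$\Pr\{D_G\ge x_G\mid M_b=v\}\ge\frac{x_G}{ew|G|}\ge\frac\tau{6w}.\tag{3}$$

First suppose that the interval is short, meaning that $8e^2\theta^2w\ln(1/\beta)\le\tau^2$. For $G=\{X\}$, Theorem 2.4 gives
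$$\Pr\{D_G\ge x_G\}\le\exp\big(-\tau^2/(8e^2\theta^2w)\big)\le\beta.$$
By (3), $\Pr\{X\in F_I\}\le6\beta w/\tau$. Summing over $X$ proves the lemma in this case.

Now suppose that the interval is not short, so that
$$1\le O(L_T^3)\,\theta^2w.\tag{4}$$
Put
$$d=\frac{8\kappa\theta^2w\,(S+\ln(1/\beta))}{\tau^2}.$$
Call a state $v$ *bad* if $F(v)$ has a spread subcollection with at least $d$ members. For each bad $v$, fix such a subcollection $G(v)$. We show that bad states are rare.

Let $G$ be a fixed spread collection with $|G|\ge d$, and let $V$ be its set of items. Write $G_i$ for the members of $G$ that contain $i$. Then
$$D_G=\sum_{t\in I}\sum_{i\in V}Z_{t,i}\,\xi_t(i,G_i).$$
Put $U_G=\sum_{t\in I}\sum_{i\in V}\xi_t(i,G_i)^2$. The numbers $\xi_t(i,G_i)$, $i\in V$, are determined by the past and by the coordinates of $Z_t$ outside $V$. Given these, the signs $Z_{t,i}$, $i\in V$, are independent and uniform. Since $\cosh y\le e^{y^2/2}$, we obtain
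$$\mathrm E\exp(\eta D_G-\eta^2U_G/2)\le1\qquad\text{for every real }\eta.$$
Taking $\eta=x_G/(\kappa w|G|)$ and using Markov's inequality,
$$\Pr\{D_G\ge x_G\text{ and }U_G\le\kappa w|G|\}\le\exp\Big(-\frac{\tau^2|G|}{8\kappa\theta^2w}\Big)\le e^{-S}\beta.$$

On the event of Lemma 5.1, $U_G\le\kappa w|G|$ holds for every spread $G$. There are at most $2^S$ bad states. Therefore
$$\Pr\{D_{G(v)}\ge x_{G(v)}\text{ for some bad }v\}\le\beta+2^Se^{-S}\beta\le2\beta.$$
By (3), the left side is at least $\frac\tau{6w}\Pr\{M_b\text{ is bad}\}$. So $M_b$ is bad with probability at most $12\beta w/\tau$. Bad states thus contribute at most the first term in the statement.

If $v$ is not bad, we apply Lemma 5.2. Write $2^kd=\lambda\theta^2wS$, where $1\le\lambda=O(L_T^{k+3})$. Apart from at most $\lambda\theta^2wS$ exceptions, the members of $F(v)$ lie in a set of at most $\lambda\theta^2S$ items. The exceptions split into at most $1+\lambda\theta^2w$ groups of at most $S$ itemsets. By Lemma 2.2, the other members are covered by $(3k\lambda)^k$ $(S,\theta^2S)$-batches. Hence
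$$|F(v)|\le\big(1+\lambda\theta^2w+(3k\lambda)^k\big)R,$$
and by (4) this is at most $L_T^c\theta^2wR$. □

**Proof of Theorem 4.1.** If $T\ge n^k/\theta^2$ there is nothing to prove, because $B(C,S,\theta)\le|C|\le n^k$. Otherwise, by adding idle steps and at most doubling $T$, assume that $T=2^h$. Then $L_T=O(\log(2n/\theta))$.

For a deterministic tester, average Lemma 5.3 over $M_a$ and sum Lemma 4.2 over $X$. Using $\sum_I|I|=(h+1)T$ and the choice of $\beta$, we get, for a new constant $c$,
$$\sum_{X\in C}\Big(\Pr{}_X\{\text{accept}\}-\tfrac32\Pr{}_0\{\text{accept}\}\Big)\le\frac{|C|}{12}+L_T^c\,\theta^2TR.$$
The right side does not depend on the tester. Averaging over the random bits therefore gives the same inequality for a randomized tester.

By hypothesis each term on the left is at least $1/6$. Thus $R\ge|C|/Y$, where $Y=12L_T^c\theta^2T$. In particular $Y\ge1$.

The same tester satisfies the hypothesis for every nonempty subcollection of $C$. So every such subcollection contains an $(S,\theta^2S)$-batch with at least a fraction $1/Y$ of its members. Removing such batches one after another exhausts $C$ in at most $Y\ln|C|+1$ rounds. Hence $B(C,S,\theta)\le Y(1+k\ln n)$, which is the theorem. □

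## 6 The Lower Bound for Databases

For $0<\rho\le1/2$, call a database *$\rho$-noisy* if a transaction can be generated by drawing from some arbitrary distribution, and then reversing the presence of each item independently with probability $\rho$. For a database $\mathcal T$, put
$$\Delta_X=\max\{\mathrm{fr}(X,\mathcal T)-\sigma',\ \sigma-\mathrm{fr}(X,\mathcal T)\}.$$
We say that $X$ is *forced* if $\mathrm{fr}(X,\mathcal T)\notin[\sigma',\sigma)$, so that (C1) or (C2) prescribes its label. In that case $\Delta_X$ is the distance from its frequency to the range in which the opposite label is prescribed.

**Theorem 6.1.** Let $\mathcal T$ be $\rho$-noisy and let $0<g\le\rho^k/2$. Let $C_g$ be the collection of forced $X\in C$ with $\Delta_X\le g$, and suppose that it is nonempty. Then every $\frac14$-correct $S$-bit algorithm reads at least
$$\frac{B(C_g,S,g)}{g^2\log^c(2n/g)}$$
transactions in expectation on $\mathcal T$. The constant $c$ depends only on $k$ and $\rho$.

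The algorithm may be designed for $\mathcal T$, as long as it is correct on every database.

**Proof.** We turn a point $z\in\{\pm1\}^n$ into a transaction as follows. Draw a transaction from the distribution underlying $\mathcal T$. Put $a_i=1-\rho$ if it contains item $i$, and $a_i=\rho$ otherwise. Then include each item $i$ independently with probability $a_i+\rho z_i$.

If $z$ is uniform, the result has distribution $\mathcal T$. Put $\theta=2g/\rho^k\le1$. If $z$ has density $1+\theta s_X\chi_X$, the result is a database $\mathcal T_X$ with
$$\mathrm{fr}(X,\mathcal T_X)=\mathrm E\Big[(1+\theta s_X\chi_X(z))\prod_{i\in X}(a_i+\rho z_i)\Big]=\mathrm{fr}(X,\mathcal T)+s_X\theta\rho^{|X|},$$
where the expectation is over the $a_i$ and a uniform $z$.

For $X\in C_g$, take $s_X=1$ if $\mathrm{fr}(X,\mathcal T)<\sigma'$, and $s_X=-1$ otherwise. The frequency moves by at least $2g>\Delta_X$. So the label prescribed for $X$ in $\mathcal T_X$ is the opposite of the one prescribed in $\mathcal T$.

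Suppose that the algorithm reads $\mu\ge1$ transactions in expectation on $\mathcal T$, and let $T=\lceil24\mu\rceil\le25\mu$. We build a tester that converts its inputs into transactions and runs the algorithm for $T$ steps. One additional bit records whether some member of $C_g$ has received a label other than the one prescribed in $\mathcal T$. The tester accepts if this bit is set or if the algorithm has not halted.

Under $\Pr_0$ it accepts with probability at most $1/4+1/24<1/3$. Under $\Pr_X$, for $X\in C_g$, it accepts whenever the full run of the algorithm is correct for $\mathcal T_X$. This has probability at least $3/4$. Theorem 4.1 gives
$$T\ge\frac{B(C_g,S+1,\theta)}{\theta^2\log^c(2n/\theta)}.$$
Now $g\le\theta=2g/\rho^k$, and Lemma 2.2 with $\lambda=8/\rho^{2k}$ shows that $B(C_g,S+1,\theta)$ is at least a constant times $B(C_g,S,g)$. □

**Proof of Theorem 2.3(b).** Put $\rho=\min\{\sigma/2,\ 1-\sigma^{1/k}\}$ and $\gamma_0=\rho^k/4$. For some $\ell\le k$, the collection $C^{(\ell)}$ of members of size $\ell$ satisfies $B(C^{(\ell)},S,\gamma)\ge B/k$.

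Let $\mathcal T$ contain each item independently with probability $(\sigma-2\gamma)^{1/\ell}$. This probability lies in $[\rho,1-\rho]$, so $\mathcal T$ is $\rho$-noisy. Every $X\in C^{(\ell)}$ has frequency $\sigma'-\gamma$, so it is forced and has $\Delta_X=2\gamma$. Apply Theorem 6.1 with $g=2\gamma$, and then Lemma 2.2 with $\lambda=4$.

If $C=C^{(\ell)}$, the correct answer to the yes/no question is "no" for $\mathcal T$ and "yes" for every $\mathcal T_X$. The same proof applies, with the additional bit recording the answer "yes". □

**Remark.** The bound of Theorem 2.3(b) also holds if correctness is required, and the worst expected cost is measured, only on tables with $N$ rows. Here $N$ is any number at least $(2n/\gamma)^{c'}$, for a suitable constant $c'$. To see this, replace each distribution in the proof by a table of $N$ rows drawn independently from it. The frequencies that matter are at distance at least $\gamma$ from $[\sigma',\sigma)$, so they stay on their side except with probability $1/100$. We may assume that $T\le n^k/\gamma^2$, and then $T$ samples hit distinct rows except with probability $1/100$. The two bounds on the acceptance probabilities worsen by at most $1/50$, and Theorem 4.1 still applies.

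We now evaluate the bound in the most familiar case.

**Corollary 6.2.** Under the assumptions of Theorem 2.3, let $C$ consist of all $k$-itemsets, where $n\ge k$. Up to a factor $\log^{O(1)}(2n/\gamma)$, the optimal number of transactions is
$$\frac1{\gamma^2}\Big(1+\frac{n^k}{S+(\gamma^2S)^k}\Big).$$
This holds both for classifying $C$ and for deciding whether some member is frequent.

**Proof.** Put $j=\gamma^2S$. A batch has at most $\max\{S,j^k\}$ members, and $|C|\ge(n/k)^k$. This gives the lower bound on $B$. Conversely, $B\le\lceil n^k/S\rceil$. Lemma 2.2 with $\lambda=\max\{1,n/j\}$ gives $B\le(3k)^k\max\{1,(n/j)^k\}$. □

Table 1 shows the three regimes. If $n<\gamma^{-2/(k-1)}$, the middle one disappears and counting is optimal throughout.

| Memory | Transactions | Optimal method |
|---|---|---|
| $S\le\gamma^{-2k/(k-1)}$ | $n^k/(\gamma^2S)$ | count |
| $\gamma^{-2k/(k-1)}\le S\le n/\gamma^2$ | $\gamma^{-2}\,(n/(\gamma^2S))^k$ | store some columns |
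| $S\ge n/\gamma^2$ | $1/\gamma^2$ | store the sample |

Table 1: The trade-off for all $k$-itemsets, for $k\ge2$ and $n\ge\gamma^{-2/(k-1)}$, up to polylogarithmic factors.

Theorem 4.1 also gives the one-pass trade-off for detecting a sparse parity with noise. A sample is a pair $(z,y)$, with $z$ uniform in $\{\pm1\}^n$. Either $y$ is an independent uniform sign, or there is an unknown set $X$ of size $k$ such that $y=\chi_X(z)$ with probability $(1+\theta)/2$, independently of $z$.

**Corollary 6.3.** Fix $k$. Let $n\ge k$, $\theta\in(0,1]$ and $S\ge c\log(2n/\theta)$, for a suitable constant $c$. Up to a factor $\log^{O(1)}(2n/\theta)$, the number of samples that an $S$-bit tester needs to distinguish the two cases with probability $2/3$ is
$$\frac1{\theta^2}\Big(1+\frac{n^k}{S+(\theta^2S)^k}\Big).$$

**Proof.** For the lower bound, regard $y$ as coordinate $n+1$. Apply Theorem 4.1, with $k+1$ in place of $k$, to the sets $X\cup\{n+1\}$. A batch contains at most $\max\{S,(\theta^2S)^k\}$ of them.

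For the upper bound, run CSAR with the event $y\chi_X(z)=1$ in place of the occurrence of $X$, and with thresholds $1/2+\theta/4$ and $1/2+\theta/2$. Store $y$ along with the columns, and accept if some set is declared frequent. The number of batches is bounded as in Corollary 6.2. □

## 7 Adapting to the Real Frequencies

The algorithms of [4] spend few transactions on an itemset whose frequency is far from the threshold. With limited memory this is not immediate, since one difficult itemset can hold up a whole batch. Algorithm QSAR, for *Queued Sampling for Association Rules*, postpones the difficult itemsets until there are enough of them to fill a batch.

Let $r=\lceil\log(2/\gamma)\rceil$. For $1\le i\le r$, put
$$g_i=2^{-i},\qquad m_i=\Big\lceil\frac1{2g_i^2}\ln\frac{2r|C|^2}{\delta\gamma^2}\Big\rceil.$$
There are $r$ queues, each with room for $b=\lfloor S/(c_0L_\delta^2)\rfloor$ itemsets and their counters. Here $c_0$ is a sufficiently large constant, and $L_\delta$ is as in Theorem 3.1.

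```
Algorithm QSAR (C, σ, σ', δ, S)
1  for all X in C do Insert(1, X);
2  for i = 1, ..., r do if queue i is not empty then Flush(i);

Insert(i, X): add X to queue i; if it now has b members then Flush(i);

Flush(i):
1  draw m_i transactions and find the sample frequency f(X)
   of each X in queue i;
2  for all X in queue i do
3     if f(X) ≥ σ' + g_i then declare X frequent;
4     else if f(X) ≤ σ − g_i then declare X non-frequent;
5     else Insert(i + 1, X);
6  empty queue i;
```

Figure 2: Pseudo-code of algorithm QSAR.

**Theorem 7.1.** If $0<\delta\le1/2$ and $S\ge c_0L_\delta^2$, then QSAR is a $\delta$-correct $S$-bit algorithm. On every database, its expected number of transactions is
$$O(L_\delta^3)\Big(\max_{X\in C}\frac1{\Delta_X^2}+\frac1S\sum_{X\in C}\frac1{\Delta_X^2}\Big).$$

**Proof.** Line 5 of Flush is reached only if $2g_i>\gamma$, and hence never for $i=r$. There are $O(L_\delta)$ queues, and each entry takes $O(L_\delta)$ bits. So the memory suffices.

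Each itemset is estimated at most once in each queue, from fresh transactions. By Theorem 2.4, except with probability $\delta\gamma^2/|C|$, every estimate made in queue $i$ has error less than $g_i$, for all $i$. On this event all the declarations satisfy (C1) and (C2). Moreover, an itemset passed on from queue $i$ has $\Delta_X<2g_i$. Thus $X$ enters queue $i$ only if $\Delta_X\le4g_i$.

If $n_i$ itemsets enter queue $i$, it is flushed $\lceil n_i/b\rceil$ times. The cost is therefore at most $\sum_{i:n_i>0}m_i(1+n_i/b)$. Since $m_i=O(L_\delta/g_i^2)$ grows geometrically, this is within the stated bound. Any run costs $O(L_\delta|C|/\gamma^2)$, so the exceptional event adds only $O(L_\delta)$ to the expectation. □

**Corollary 7.2.** Let $\mathcal T$ be $\rho$-noisy. Let $C^\circ$ consist of the forced $X\in C$ with
$$\Delta_X\le g^*=\min\{\rho^k/2,\ S^{-(k-1)/(2k)}\},$$
and suppose that it is nonempty. Then every $\frac14$-correct $S$-bit algorithm reads at least
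$$\frac1{\log^c(2n/\gamma)}\Big(\max_{X\in C^\circ}\frac1{\Delta_X^2}+\frac1S\sum_{X\in C^\circ}\frac1{\Delta_X^2}\Big)$$
transactions in expectation on $\mathcal T$, where $c$ depends only on $k$ and $\rho$. In particular, if $C^\circ=C$ and $S$ is large enough for Theorem 7.1, then QSAR with $\delta=1/4$ is optimal on this database up to a polylogarithmic factor.

**Proof.** For $g\le g^*$ we have $(g^2S)^k\le S$, so every $(S,g^2S)$-batch has at most $S$ members. Hence $B(C_g,S,g)\ge\max\{1,|C_g|/S\}$ whenever $C_g$ is nonempty.

Divide $C^\circ$ into the classes $g/2<\Delta_X\le g$, for $g=g^*,g^*/2,\dots$. A forced itemset has $\Delta_X\ge\gamma$, so only $O(\log(2/\gamma))$ classes are nonempty. Each contributes at most $4B(C_g,S,g)/g^2$ to either term in the parentheses. Apply Theorem 6.1 to the class for which this quantity is largest. □

## 8 Conclusions

For itemsets of bounded size and a fixed support threshold, we have determined up to polylogarithmic factors how much sampling is needed to make up for a shortage of memory. The answer depends on the collection only through the number of batches that cover it. Keeping counters, as on-line algorithms do, and keeping part of the sample, as batch algorithms do, are together enough to attain it.

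Three restrictions remain. Our logarithmic factors have an exponent that grows with $k$, so the results say little about long itemsets. The constants depend on $\sigma$, and we have not determined the trade-off when $\sigma$ tends to zero. Finally, the lower bound assumes that a sampled transaction is seen only once. With several passes over the same sample, the coefficients of Lemma 4.3 would depend on later transactions, and Lemma 5.1 would need a different proof.
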